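\documentclass[10pt,a4paper]{article}
\usepackage{amsthm,amssymb,amsmath,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\Hi}{Hi}

\title{Limit Theorems and a Cube-Root Rule for\\ Electric Vehicle Charging with Feasible Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The request of an electric vehicle (EV) is feasible if its charging time $B$ at full power does not exceed its parking time $D$. We study a layered queueing model with feasible requests, finitely many parking spaces and limited power, both for a single station and for a radial network whose line capacities are shared by proportional fairness. Arrivals are Poisson with rates of order $n$, and $(B,D)$ has a general joint distribution with all moments finite. We assume that the distribution of the laxity $1-B/D$ behaves like a power $y^\alpha$ near zero, and that the parking spaces of each lot are strictly underloaded or strictly overloaded. If the capacities are within $O(n^{1/(2+\alpha)})$ of the mean loads, the rescaled stationary slowdowns are approximated by a reflected diffusion with nonlinear drift, and the fraction of EVs that leave without a full charge has exact order $n^{-\alpha/(2+\alpha)}$. We identify the constant. It is an explicit integral for a single station, and for any tree whose lots are underloaded. For $\alpha=1$ we obtain a cube-root rule: capacity should be within $O(n^{1/3})$ of the mean load to minimize a linear cost of capacity and undelivered energy, and the performance of a station is given by an Airy-type function.
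\end{abstract}

\section{Introduction}\label{sec:intro}

A large charging station can rarely supply all its chargers at full power. Its operator must decide how much power to reserve beyond the mean demand, and needs to know how many electric vehicles (EVs) will then leave without a full charge. For a system of size $n$, the usual answer of queueing theory is a margin of order $\sqrt n$ \cite{HW}. This paper shows that a different scale governs the station when drivers only ask for energy that their charger is able to deliver.

Our starting point is the layered queueing model of Aveklouris, Vlasiou and Zwart \cite{AVZ}. In the first layer, EVs compete for $K$ parking spaces. In the second layer, the uncharged EVs share $M$ units of power, and each can use at most one unit. An EV has a charging requirement $B$ and leaves after its parking time $D$, charged or not. The quantity of interest is the fraction $P_s$ of admitted EVs that leave fully charged. For independent exponential $B$ and $D$, bounds, a fluid limit and diffusion limits are derived in \cite{AVZ}, and the steady state of the Halfin--Whitt limit is left open. Dependent and generally distributed $(B,D)$, several lots and the distribution grid are named there as the extensions needed in applications.

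Under the exponential assumption, a fixed fraction of the drivers has $B>D$ and cannot be satisfied with any amount of power. We consider instead \emph{feasible requests}, $B\le D$. The \emph{laxity} $\zeta=1-B/D$ is then the fraction of the charging rate that an EV can afford to lose. Suppose that $\Prob(\zeta<y)$ is of order $y^\alpha$ for small $y$; a density that is positive at zero gives $\alpha=1$. If the charging rate drops by $y$, only the EVs with $\zeta<y$ are affected, so the station sheds demand at a rate of order $ny^{1+\alpha}$. The additional backlog is of order $ny$, and the demand has variance of order $n$ per unit time. These effects balance when $y$ is of order $n^{-1/(2+\alpha)}$.

We turn this heuristic into a steady-state limit theorem for a radial network of lots with line capacities and proportionally fair sharing. We assume Poisson arrivals, finite moments of all orders, a power law for the laxity near zero, and that the parking layer of no lot is critically loaded. The capacities differ from the mean loads by multiples of $n^{1/(2+\alpha)}$. Under these assumptions we prove the following.
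\begin{enumerate}
\item The rescaled stationary slowdowns converge, with all moments, to a reflected diffusion with one coordinate per lot. At each lot, $n^{\alpha/(2+\alpha)}(1-P_s)$ converges to a positive constant, given by a moment of this diffusion (Theorem~\ref{th:main}).
\item The stationary density is explicit when a variability parameter $\tau_i$ is the same at all lots. This covers every single station, and every tree whose lots are underloaded. The lots then behave like independent stations, conditioned on the slowdown increasing away from the root (Proposition~\ref{pr:limit}).
\item For a linear cost of capacity and undelivered energy, the optimal capacities lie in this regime (Corollary~\ref{co:cost}). For $\alpha=1$, the optimal cost in excess of that of the mean load is of order $n^{1/3}$, whereas a square-root margin costs at least order $\sqrt n$.
\end{enumerate}
For one station with $\alpha=1$, the limit of $n^{1/3}(1-P_s)$ is a logarithmic derivative of Scorer's function (Corollary~\ref{co:single}).

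The state of the system is a list of residual charging and parking times, and the fluid limit does not detect the scale on which $1-P_s$ is determined. The main step of the proof is therefore a quantitative state-space collapse for the stationary system. We derive it from a variational inequality for the slowdowns and a quadratic functional of their past. Tightness then follows from the superlinear drift, which removes any initial backlog in a bounded rescaled time.

For general distributions, much of the work on related models is at the fluid scale. We refer to \cite{GRZ} for processor sharing with impatience, to \cite{RRZ} for networks with rate constraints, to \cite{AVZ2,AVZ3} for charging networks with voltage constraints, and to \cite{GPF} for partial service queues. Proportional fairness for EVs on a tree with line capacities appears in \cite{ARK}. Diffusion limits for processor sharing are known with soft deadlines \cite{GK} and, more recently, with firm deadlines in overload \cite{Loeser}. Without deadlines and rate constraints, proportional fairness has product-form heavy-traffic approximations \cite{KKLW,VZZ}, of which our density is a nonlinear relative. The use of state-space collapse follows \cite{Bramson,Gromoll}, and our functional is in the spirit of \cite{PTFA}.

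The closest results concern first-come-first-served queues. There, patience distributions that are thin near zero are known to change the scaling exponents \cite{ZM,HG}, and abandonment can lead to reflected diffusions with nonlinear drift \cite{RW}. For perfectly correlated exponential service and patience times, Yu and Perry \cite{YP} show that abandonment disappears from the Halfin--Whitt limit. Under square-root understaffing they obtain a deterministic limit with quadratic drift on the scale $n^{3/4}$. For exponential marginals with positive dependence, \cite{PY} characterizes when the Halfin--Whitt limit fails to be ergodic. We know of no earlier limit theorem in the regime studied here for shared power, even for a single station.

The paper is organized as follows. Section~\ref{sec:model} describes the model. Section~\ref{sec:asym} states the limit theorem, and Section~\ref{sec:explicit} derives explicit formulas and the dimensioning rule. Section~\ref{sec:proofs} contains the proofs.

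\section{Model}\label{sec:model}

\subsection{Preliminaries}

We write $x\wedge y=\min\{x,y\}$, $x\vee y=\max\{x,y\}$, $x^+=x\vee0$ and $x^-=(-x)^+$. The Euclidean norm is $|\cdot|$, and $\dto$ denotes convergence in distribution, in the Skorokhod $J_1$ topology for processes. A random variable with the stationary distribution of a process $X(\cdot)$ is denoted by $X(\infty)$.

The network is a tree on $\{1,\dots,J\}$ with root $1$. Let $\pa(j)$ be the parent of $j$, and let $\T_j$ consist of $j$ and its descendants. For $x\in\R^J$ put $x_{\pa(1)}=0$ and
\[
\nabla_jx=x_j-x_{\pa(j)},\qquad \nabla^*_ix=x_i-\sum_{j:\pa(j)=i}x_j,\qquad
\G=\{x\in\R^J:\nabla_jx\ge0\text{ for all }j\}.
\]
Thus $\G$ is the cone of nonnegative vectors that are nondecreasing away from the root. We have
\begin{equation}\label{eq:parts}
\sum_ix_i\nabla_i^*x'=\sum_jx'_j\nabla_jx,\qquad \sum_{i\in\T_j}\nabla^*_ix=x_j .
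\end{equation}

\subsection{Model description}

Node $i$ has a parking lot with $K_i<\infty$ spaces. EVs arrive there according to a Poisson process with rate $\lambda_i$, and their marks are i.i.d.\ copies of a pair $(B_i,D_i)$ with $\E D_i<\infty$. The inputs of different lots are independent. An EV that finds its lot full is lost. An admitted EV stays for exactly its parking time, and is \emph{uncharged} until it has received its charging requirement. Let $Q_i(t)$ be the number of EVs and $Z_i(t)$ the number of uncharged EVs in lot $i$.

The line or transformer feeding node $j$ has capacity $M_j>0$. When $Z(t)=z$, every uncharged EV in lot $i$ is charged at rate $p_i$, where $p$ maximizes $\sum_iz_i\log p_i$ subject to
\[
0<p_i\le1,\qquad I_j:=M_j-\sum_{i\in\T_j}z_ip_i\ge0\qquad\text{for all }i,j.
\]
For $J=1$ the total power is $z\wedge M$, which is the allocation of \cite{AVZ}.

We call $y_i=1/p_i-1$ the \emph{slowdown} at lot $i$. By the Karush--Kuhn--Tucker conditions, there are multipliers $\psi_j\ge0$ with $\psi_jI_j=0$ such that $y_i=(\sum_{j:\,i\in\T_j}\psi_j-1)^+$ whenever $z_i>0$. We fix one choice of multipliers for each $z$, and use the same formula when $z_i=0$. Then
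\begin{equation}\label{eq:compl}
y\in\G,\qquad I_j\ge0,\qquad I_j\nabla_jy=0.
\end{equation}
Let $m_i=\nabla^*_iM$, so that $m_i-z_ip_i=\nabla_i^*I$. If all $m_i$ are positive, then
\begin{equation}\label{eq:max}
1+\max_iy_i\le1\vee\max_i(z_i/m_i).
\end{equation}
Indeed, if $\max_iy_i>0$, take a maximizer $j$ closest to the root. Then $I_j=0$ and $y$ is constant on $\T_j$, so $1+y_j=\sum_{\T_j}z_i/\sum_{\T_j}m_i$.

\subsection{System dynamics}

Each $Q_i(\cdot)$ is an Erlang loss system, dominated by the infinite-server queue with the same input. We always work with the stationary system on the time axis $\R$, constructed from the times at which all these infinite-server queues are empty. We use the following classical result \cite{Sev,Takacs}: $Q_i(t)$ is Poisson with mean $\lambda_i\E D_i$ conditioned to be at most $K_i$, and given $Q_i(t)$ the residual parking times are i.i.d.\ with density $\Prob(D_i>s)/\E D_i$. The admission rate and the \emph{load} of lot $i$ are
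\[
\gamma_i=\lambda_i\Prob(Q_i(\infty)<K_i),\qquad a_i=\gamma_i\E B_i .
\]
Both are given by Erlang's formula, and neither depends on the capacities.

Fix a lot and drop its index. Let $\dots<s_0\le0<s_1<\cdots$ be the admission times, with marks $(B_k,D_k)$, and let $A(t)$ count the admissions in $(0,t]$. Put $S(s,t)=\int_s^tp(u)\,du$. EV $k$ leaves with undelivered energy $\xi_k=(B_k-S(s_k,s_k+D_k))^+$. The total residual requirement $W(t)$ of the EVs present satisfies
\begin{equation}\label{eq:balance}
W(t)=W(0)+\sum_{k=1}^{A(t)}B_k-\int_0^tZ(s)p(s)\,ds-\sum_{k:\,0<s_k+D_k\le t}\xi_k .
\end{equation}
The long-run fraction $P_s$ of admitted EVs that leave fully charged, and the undelivered energy $U$ per unit time, are given by
\begin{equation}\label{eq:perf}
1-P_s=\frac1\gamma\,\E\sum_{k=1}^{A(1)}\ind{\xi_k>0},\qquad U=\E\sum_{k=1}^{A(1)}\xi_k .
\end{equation}

\section{Asymptotic approximations}\label{sec:asym}

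\subsection{The asymptotic regime}

Consider a sequence of systems indexed by $n$. The tree and the distributions of the marks are fixed. Let $\zeta_i=1-B_i/D_i$ and, for $y\in\R$,
\[
F_i(y)=\Prob(\zeta_i<y),\qquad H_i(y)=\E[D_i(y-\zeta_i)^+]=\E(B_i-(1-y)D_i)^+ .
\]
These are the failure probability and the mean undelivered energy of an EV charged at the constant rate $1-y$. We make the following assumptions for every lot $i$.
\begin{description}
\item[(A1)] $0<B_i\le D_i$ almost surely, and $D_i$ has finite moments of all orders.
\item[(A2)] For a common $\alpha>0$ and some $g_i,\eta_i>0$, we have $F_i(y)\sim g_iy^\alpha$ and $H_i(y)\sim\eta_iy^{1+\alpha}$ as $y\downarrow0$.
\item[(A3)] $\lambda_i^n/n\to\bar\lambda_i\in(0,\infty)$, $K_i^n/n\to\bar K_i\in(0,\infty)$, and $\rho_i:=\bar\lambda_i\E D_i/\bar K_i\ne1$.
\item[(A4)] $m_i^n=a_i^n+\beta_i^n\,n^{1/(2+\alpha)}$, where $\beta_i^n\to\beta_i\in\R$.
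\end{description}
We call lot $i$ underloaded if $\rho_i<1$ and overloaded if $\rho_i>1$. By \eqref{eq:parts}, (A4) says that the capacity of line $j$ exceeds its load by $n^{1/(2+\alpha)}\sum_{\T_j}\beta_i^n$. This margin may be zero or negative.

\begin{remark}\label{rm:example}
Let $D=B+E$, where the spare time $E\ge0$ is independent of $B$ and has a bounded density $\varphi$ with $\varphi(0+)>0$. By dominated convergence, (A2) holds with $\alpha=1$, $g=\varphi(0+)\E B$ and $\eta=\varphi(0+)\E B^2/2$. An example is the model of \cite{AVZ}, with independent exponential $B$ and $D$ of rates $\mu$ and $\nu$, after conditioning on $B\le D$. In that case $B$ and $E$ are independent exponentials with rates $\mu+\nu$ and $\nu$.
\end{remark}

By Erlang's formula, $\gamma_i^n/n\to\bar\gamma_i:=\bar\lambda_i\wedge(\bar K_i/\E D_i)$. With $\theta_i=\E B_i/\E D_i$, define
\begin{equation}\label{eq:param}
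\kappa_i=\tfrac12\bar\gamma_i\E B_i^2,\qquad h_i=\bar\gamma_i\eta_i,\qquad
\tau_i=\begin{cases}1,&\rho_i<1,\\ \E(B_i-\theta_iD_i)^2/\E B_i^2,&\rho_i>1.\end{cases}
\end{equation}
By (A2) the ratio $B_i/D_i$ is not constant, so $\tau_i>0$. The scaled slowdown process is
\[
Y^n(t)=\frac{y^n(T_nt)}{r_n},\qquad r_n=n^{-1/(2+\alpha)},\qquad T_n=nr_n^2=n^{\alpha/(2+\alpha)} .
\]

\subsection{The diffusion limit and its steady state}

Let $N_1,\dots,N_J$ be independent driftless Brownian motions starting from zero, with variances $2\kappa_i\tau_i$ per unit time. The limit is a continuous $\G$-valued process $Y$ that satisfies
\begin{equation}\label{eq:SDE}
\kappa_i\,dY_i(t)=-\big(\beta_i+h_iY_i(t)^{1+\alpha}\big)dt+dN_i(t)+d\,\nabla_i^*\Lambda(t).
\end{equation}
Here each $\Lambda_j$ is continuous and nondecreasing, $\Lambda_j(0)=0$, and $\int_0^\infty\nabla_jY\,d\Lambda_j=0$.

\begin{proposition}\label{pr:limit}
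Equation \eqref{eq:SDE} has a unique strong solution for every initial state in $\G$, and a unique stationary distribution. If $\tau_i=\tau$ for all $i$, then $Y(\infty)$ has a density proportional to
\begin{equation}\label{eq:Gibbs}
\ind{x\in\G}\prod_{i=1}^J\exp\Big\{-\frac1\tau\Big(\beta_ix_i+\frac{h_i}{2+\alpha}x_i^{2+\alpha}\Big)\Big\}.
\end{equation}
\end{proposition}

\begin{theorem}[Steady-state limit for feasible requests]\label{th:main}
Assume (A1)--(A4), and let $Y(\cdot)$ be the stationary solution of \eqref{eq:SDE}. Then $Y^n(\cdot)\dto Y(\cdot)$, and all moments of $Y^n(\infty)$ converge to those of $Y(\infty)$. Moreover, for every lot $i$,
\begin{align}
n^{\alpha/(2+\alpha)}\,(1-P^n_{s,i})&\to g_i\,\E[Y_i(\infty)^\alpha],\label{eq:Ps}\\
n^{-1/(2+\alpha)}\,U_i^n&\to h_i\,\E[Y_i(\infty)^{1+\alpha}],\label{eq:U}
\end{align}
and both limits are positive and finite.
\end{theorem}

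The proof, in Section~\ref{sec:mainproof}, has four steps.
\begin{enumerate}
\item We show that the stationary system satisfies the fluid equations up to errors of order about $\sqrt n$ (Lemma~\ref{le:fluid}).
\item We show that the slowdowns are almost constant during the stay of an EV, and that they determine the workloads (Proposition~\ref{pr:SSC}).
\item We rewrite \eqref{eq:balance} as a perturbation of \eqref{eq:SDE} (Proposition~\ref{pr:perturbed}).
\item We bound the moments of $Y^n$, and compare $Y^n$ with $Y$ path by path.
\end{enumerate}

\section{Explicit results}\label{sec:explicit}

\subsection{A single station}

Let $\Hi(x)=\pi^{-1}\int_0^\infty e^{xt-t^3/3}\,dt$ be Scorer's function. It solves the inhomogeneous Airy equation $\Hi''(x)=x\Hi(x)+1/\pi$.

\begin{corollary}[Cube-root rule]\label{co:single}
Assume (A1)--(A4) with $J=1$ and $\alpha=1$, so that $M^n=a^n+\beta n^{1/3}+o(n^{1/3})$. With $b=\beta(\tau^2h)^{-1/3}$,
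\[
n^{1/3}(1-P_s^n)\to g\Big(\frac\tau h\Big)^{1/3}\frac{\Hi'(-b)}{\Hi(-b)},\qquad
n^{-1/3}U^n\to(\tau^2h)^{1/3}\Big(\frac1{\pi\Hi(-b)}-b\Big).
\]
Furthermore, $\Prob(Z^n(\infty)>M^n)\to1$.
\end{corollary}

Thus the power limit is binding almost all the time, and yet almost every EV is fully charged. If the station reserves exactly its mean load, then
\[
1-P_s^n\sim\frac{3^{1/3}\,\Gamma(2/3)}{\Gamma(1/3)}\;g\Big(\frac{\tau}{\eta\,\gamma^n}\Big)^{1/3}.
\]
In the exponential example of Remark~\ref{rm:example} with $\mu=\nu=1$, we have $g=1/2$ and $\eta=1/4$. The right-hand side is then about $0.579\,(\gamma^n)^{-1/3}$ for an underloaded lot. For an overloaded lot $\tau=4/9$, and it is about $0.442\,(\gamma^n)^{-1/3}$.

\subsection{Identical lots}

A tree allows more allocations than $J$ isolated stations with capacities $m_i$, since power that is not used at a node can be used closer to the root. For identical lots, this changes where the failures occur but not, to first order, their total number.

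\begin{corollary}\label{co:identical}
Assume (A1)--(A4), and suppose that $\bar\lambda_i$, $\bar K_i$, $\beta_i$ and the distribution of $(B_i,D_i)$ do not depend on $i$. Let $X_1,\dots,X_J$ be i.i.d.\ with the density \eqref{eq:Gibbs} of a single station. Then, for every tree,
\[
n^{\alpha/(2+\alpha)}\,\frac1J\sum_{i=1}^J(1-P^n_{s,i})\to g\,\E X_1^\alpha .
\]
If the tree is the line $1,2,\dots,J$, then $Y(\infty)$ is distributed as the order statistics of $X_1,\dots,X_J$.
\end{corollary}

\subsection{Dimensioning the capacities}

Let a unit of capacity on line $j$ cost $c_j>0$ per unit time, and let a unit of undelivered energy cost $c_0>\sum_{j=1}^Jc_j$. After subtracting the cost of carrying the mean loads, which does not depend on $M$, the cost rate is
\[
\Psi^n(M)=\sum_{j=1}^Jc_j\Big(M_j-\sum_{i\in\T_j}a_i^n\Big)+c_0\sum_{i=1}^JU_i^n .
\]
Its counterpart in the limit is $\Psi(\beta)=\sum_jc_j\sum_{i\in\T_j}\beta_i+c_0\sum_ih_i\E[Y_i(\infty)^{1+\alpha}]$. The next result does not assume (A4). It shows that cost minimization selects this regime.

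\begin{corollary}\label{co:cost}
Assume (A1)--(A3). Then
\[
n^{-1/(2+\alpha)}\inf_{M\in(0,\infty)^J}\Psi^n(M)\to\min_{\beta\in\R^J}\Psi(\beta)\in(0,\infty).
\]
If $\Psi^n(M^n)\sim\inf\Psi^n$, then the sequence $\beta^n=n^{-1/(2+\alpha)}(m^n-a^n)$ is bounded, and all its limit points minimize $\Psi$.
\end{corollary}

\section{Proofs}\label{sec:proofs}

We write $c$ and $C$ for positive constants that do not depend on $n$ and may change from line to line. Put $|x|_\kappa^2=\sum_i\kappa_ix_i^2$. We use the inequality
\begin{equation}\label{eq:mono}
(u-v)(u^{1+\alpha}-v^{1+\alpha})\ge|u-v|^{2+\alpha},\qquad u,v\ge0.
\end{equation}

\subsection{Proof of Proposition~\ref{pr:limit}}

Let $\Phi(Y)=\sum_i\big(\beta_iY_i+h_i|Y_i|^{2+\alpha}/(2+\alpha)\big)$. In the coordinates $x_i=\sqrt{\kappa_i}\,Y_i$, equation \eqref{eq:SDE} has drift $-\partial\Phi/\partial x_i$ and independent noises with variances $2\tau_i$. By \eqref{eq:parts}, $\Lambda_j$ pushes along the gradient of $x\mapsto\nabla_jY$. These $J$ gradients are linearly independent, so \eqref{eq:SDE} is the equation of normal reflection in a convex cone. Such equations have unique strong solutions when the coefficients are Lipschitz \cite{Tanaka}. Our drift is locally Lipschitz, so there is a unique solution up to explosion.

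In It\^o's formula for $|Y|^2_\kappa$, the reflection term $2\sum_j\nabla_jY\,d\Lambda_j$ vanishes, and the drift is at most $C-|Y|_\kappa^2$. Hence there is no explosion, and $\sup_t\E|Y(t)|^2<\infty$. For two solutions with the same noise, $\sum_j\nabla_j(Y-Y')\,d(\Lambda_j-\Lambda'_j)\le0$. By \eqref{eq:mono}, this gives $d|Y-Y'|_\kappa^2\le-c|Y-Y'|_\kappa^{2+\alpha}dt$. So the process is Feller, and it has a stationary distribution by the Krylov--Bogoliubov argument. That distribution is unique because $|Y(t)-Y'(t)|\to0$.

If $\tau_i=\tau$ for all $i$, then $x$ is a Langevin diffusion with potential $\Phi$ and temperature $\tau$, normally reflected in a convex set. It is classical that such a diffusion is reversible with respect to the restriction of $e^{-\Phi/\tau}dx$ to that set; see for instance \cite{ASZ}. (This follows from the statement without reflection, by adding a penalty outside the set and letting it grow, as in \cite{Menaldi}.) The change of coordinates is linear, so we obtain \eqref{eq:Gibbs}.\qed

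\subsection{Proof of Theorem~\ref{th:main}}\label{sec:mainproof}

We take $n$ large and omit it from unscaled quantities. We also omit the index of the lot when only one lot is involved. Since $m_i/n\to\bar\gamma_i\E B_i>0$ and $Z_i\le K_i$, inequality \eqref{eq:max} gives a constant $\bar y$ such that $y_i(t)\le\bar y$ always.

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$. Borrowing a notation from random matrix theory \cite{EKY}, we write $X\prec x_n$, or $X=O_\prec(x_n)$, if for every $\epsilon>0$ we have $|X|\le n^\epsilon x_n$ w.o.p. For a process, the notation refers to $\sup_{0\le t\le1}|X(t)|$. If the process is stationary, a union bound gives the same estimate on $[-n^2,n^2]$. We use this without further mention.

Throughout, $L=n^\epsilon$ with $\epsilon>0$ small and arbitrary. To prove $X\prec x_n$, it suffices to show that $|X|\le L^Cx_n$ w.o.p., with $C$ independent of $\epsilon$. By (A1), tail terms such as $\E[D^2;D>L]$ are $O(n^{-k})$ for every $k$, and we call such terms negligible. We need two properties of the input.
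\begin{description}
\item[(P1)] W.o.p., every EV present at some time in $[-n^2,n^2]$ has $B\le D\le L$, and every subinterval of length $(1+\bar y)/n$ contains at most $L$ arrivals.
\item[(P2)] For $k\ge1$, the mark $(B_k,D_k)$ is distributed as $(B,D)$, and is independent of $s_k$ and of the history of the whole network before $s_k$.
\end{description}
The first follows from a union bound. The second holds because admission does not depend on the mark of the arriving EV. Finally, put
\begin{equation}\label{eq:rates}
v_n=n^{-1/(2+2\alpha)},\qquad e_n=n^{-1/2}+v_n^2 .
\end{equation}
Since $\alpha>0$, the ratio $e_n/r_n$ is bounded by a negative power of $n$. Hence a term $O_\prec(e_n/r_n)$ is, w.o.p., bounded by a deterministic sequence that tends to zero.

\subsubsection{The parking layer and the fluid equations}

Let $\Gamma_0(d,b)=\Prob(D>d,B>b)$ and
\[
\Pi_l(t,x)=\sum_{k=1}^l\ind{D_k>t-s_k,\ B_k>x-S(0,s_k)},\qquad
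\bar\Pi_l(t,x)=\sum_{k=1}^l\Gamma_0\big(t-s_k,\,x-S(0,s_k)\big).
\]

\begin{lemma}\label{le:marks}
W.o.p., $|\Pi_{A(t)}(t,x)-\bar\Pi_{A(t)}(t,x)|\le2L\sqrt n$ for all $t\in[0,2L]$ and $x\ge0$.
\end{lemma}

\begin{proof}
For fixed $(t,x)$, (P2) shows that $\Pi_l-\bar\Pi_l$ is a martingale in $l$ with increments bounded by one. By Azuma's inequality and a union bound, w.o.p.\ $|\Pi_l-\bar\Pi_l|\le L\sqrt n$ for all $l\le4\lambda L$ and all $(t,x)\in n^{-1}\mathbb Z^2\cap[0,4L]^2$. Also, $A(2L)\le4\lambda L$ w.o.p.

Both $\Pi_l$ and $\bar\Pi_l$ are nonincreasing in $t$ and $x$. For $l\le A(2L)$, the difference $\bar\Pi_l(t,x)-\bar\Pi_l(t,x+1/n)$ is at most the average, over an independent copy of $B$, of the number of $k\le l$ with $S(0,s_k)\in(x-B,x-B+1/n]$. These $s_k$ lie in an interval of length $(1+\bar y)/n$, so the difference is at most $L$ by (P1). The same bound holds for a step $1/n$ in $t$. The estimate therefore extends to $[0,2L]\times[0,3L]$ at the cost of an additional $2L$. For $x>3L$ we have $\Pi_l=0$ by (P1), and $\bar\Pi_l\le l\,\Prob(B>L)$ is negligible.
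\end{proof}

Let $q=\E Q(0)=\gamma\E D$, and let $R(t)$ be the sum of the residual parking times.

\begin{lemma}\label{le:parking}
We have $Q-q\prec\sqrt n$, $R-\E R\prec\sqrt n$, and $\sup_{0\le t\le1}|A(t)-\gamma t|\prec\sqrt n$. If $\rho>1$, then $Q-q\prec1$. If $\rho<1$, then $\lambda-\gamma$ is negligible, and w.o.p.\ no EV is blocked during $[-n^2,n^2]$.
\end{lemma}

\begin{proof}
First fix $t$. If $\rho<1$, then $Q(t)$ is a Poisson variable conditioned on an event of probability $1-O(e^{-cn})$. If $\rho>1$, the ratios $\Prob(Q(t)=l-1)/\Prob(Q(t)=l)=l/(\lambda\E D)$ are at most $1-c$, so $K-Q(t)$ has a geometric tail, uniformly in $n$. This gives the bounds for $Q(t)$. Given $Q(t)$, the variable $R(t)$ is a sum of at most $K$ i.i.d.\ terms with all moments finite. The inequalities of Rosenthal and Markov then give the bound for $R(t)$. Between consecutive points $t'\le t\le t''$ of $n^{-1}\mathbb Z$ we have, w.o.p.,
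\[
Q(t'')-L\le Q(t)\le Q(t')+L,\qquad R(t')-K/n\le R(t)\le R(t'')+K/n .
\]
So the bounds hold for the processes. If $\rho<1$, then $K-q\ge cn$, and the claims on blocking follow.

Next, let $\Delta(t)=A(t)-\gamma t$, and let $Q_0(t)$ count the EVs present at both times $0$ and $t$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $Q_0(t)=\gamma\int_t^\infty\Prob(D>s)\,ds+O_\prec(\sqrt n)$. Since $Q(t)=Q_0(t)+\Pi_{A(t)}(t,0)$, Lemma~\ref{le:marks} yields
\[
\Delta(t)-\int_{[0,t]}\Delta(t-s)\,\Prob(D\in ds)=\int_{(0,t]}\Prob(D>t-s)\,d\Delta(s)=O_\prec(\sqrt n)
\]
on $[0,1]$. Iterating this renewal equation multiplies the error by at most $\sum_{l\ge0}\Prob(D_1+\dots+D_l\le1)$, which is finite.
\end{proof}

\begin{lemma}\label{le:fluid}
As processes,
\begin{align}
Z(t)&=\gamma\int_0^\infty\Prob\big(D>s,\ B>S(t-s,t)\big)\,ds+O_\prec(\sqrt n),\label{eq:fluidZ}\\
W(t)&=\gamma\int_0^\infty\E\big[(B-S(t-s,t))^+;\,D>s\big]\,ds+O_\prec(\sqrt n).\label{eq:fluidW}
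\end{align}
Here, and in similar expressions below, $\Prob$ and $\E$ act only on the generic mark $(B,D)$.
\end{lemma}

\begin{proof}
By stationarity we may take $t\in[L,L+1]$. By (P1), all EVs present at time $0$ have left by then. Hence, for $x\ge0$, the number $Z(t,x)$ of EVs present with residual requirement larger than $x$ equals $\Pi_{A(t)}(t,x+S(0,t))$. By Lemma~\ref{le:marks}, it is within $2L\sqrt n$ of $\int_{(0,t]}\Gamma_0(t-s,x+S(s,t))\,dA(s)$. The integrand is nondecreasing in $s$, with values in $[0,1]$. Replacing $dA(s)$ by $\gamma\,ds$ therefore costs at most $2\sup_{s\le2L}|A(s)-\gamma s|$, which is at most $CL^2\sqrt n$ w.o.p.\ by Lemma~\ref{le:parking}. Thus, uniformly in $x$,
\[
Z(t,x)=\gamma\int_0^\infty\Gamma_0\big(s,x+S(t-s,t)\big)\,ds+O_\prec(\sqrt n),
\]
because the range $s>t$ is negligible. Taking $x=0$ gives \eqref{eq:fluidZ}. For \eqref{eq:fluidW}, use $W(t)=\int_0^\infty Z(t,x)\,dx$. The range $x>L$ contributes zero on the left w.o.p., and a negligible amount to the integral of the main term.
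\end{proof}

\subsubsection{State-space collapse}

We begin with a rough bound on the slowdowns.

\begin{lemma}\label{le:rough}
We have $y\prec v_n$.
\end{lemma}

\begin{proof}
Let $\delta=L/\sqrt n$. W.o.p., the error in \eqref{eq:fluidZ} is at most $n\delta$ on $[-n,1]$ for all lots. Let $v\in[0,\bar y]$, and suppose that $y_i\le v$ on $[t-L,t]$ for all $i$. Then $S_i(t-s,t)\ge s/(1+v)$ for $s\le L$, so
\[
Z_i(t)\le\gamma_i\E[D_i\wedge(1+v)B_i]+2n\delta=(1+v)\Big(a_i-\gamma_iH_i\Big(\frac v{1+v}\Big)\Big)+2n\delta .
\]
By (A2) and monotonicity, $H_i(v/(1+v))\ge cv^{1+\alpha}$ on $[0,\bar y]$. By (A4), $a_i/m_i=1+O(n^{-1/2})$. Hence \eqref{eq:max} gives
\[
\max_iy_i(t)\le(v-cv^{1+\alpha}+C\delta)^+ .
\]
The right-hand side is at most $v-\delta$ if $v\ge v^*:=C'\delta^{1/(1+\alpha)}$, with $C'$ large. So a bound $v\ge v^*$ on $[t_0,1]$ improves to the bound $v-\delta$ on $[t_0+L,1]$. Start with $t_0=-n$ and $v=\bar y$. After at most $\bar y/\delta$ steps, which use time at most $\bar y\sqrt n$, we obtain $y_i\le v^*\le C'Lv_n$ on $[0,1]$.
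\end{proof}

Let $f_i(s)=\Prob(B_i>s)/\E B_i$ for $s\ge0$. This is a bounded nonincreasing probability density. Let $\bar f_i(s)=\int_s^\infty f_i$. We write $(f*y)_i(t)=\int_0^\infty f_i(s)y_i(t-s)\,ds$. We use the inner product $\langle x,x'\rangle=\sum_i(m_i/n)x_ix_i'$. Its norm $\|\cdot\|$ is equivalent to $|\cdot|$, uniformly in $n$.

\begin{lemma}\label{le:VI}
There is a stationary process $\omega\prec e_n$ such that
\begin{equation}\label{eq:VI}
\big\langle y(t)-x,\ y(t)-(f*y)(t)-\omega(t)\big\rangle\le0\qquad\text{for all }t\text{ and all }x\in\G .
\end{equation}
\end{lemma}

\begin{proof}
Define $\omega_i=y_i-(f*y)_i-(1-Z_ip_i/m_i)$. Since $m_i-Z_ip_i=\nabla_i^*I$, equations \eqref{eq:parts} and \eqref{eq:compl} show that the left-hand side of \eqref{eq:VI} equals $-n^{-1}\sum_jI_j\nabla_jx\le0$.

To bound $\omega$, fix a lot and a time $t$, and define $\sigma(b)\le(1+\bar y)b$ by $S(t-\sigma(b),t)=b$. The integral in \eqref{eq:fluidZ} equals $\E[D\wedge\sigma(B)]$. W.o.p., $y\le v:=Lv_n\le1$ on $[-n,n]$. For $b\le L$ we then have $b\le\sigma(b)\le(1+v)b$. As $1-p=y/(1+y)$,
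\[
\sigma(b)-b-\int_0^by(t-s)\,ds=\int_b^{\sigma(b)}\frac{y}{1+y}(t-s)\,ds-\int_0^b\frac{y^2}{1+y}(t-s)\,ds,
\]
and both integrals on the right lie in $[0,bv^2]$. Moreover,
\[
\E[(\sigma(B)-D)^+;B\le L]\le\E((1+v)B-D)^+\le2H(v)\le Cv^{1+\alpha}.
\]
The contribution of $B>L$ is negligible, $v_n^{1+\alpha}=n^{-1/2}$, and $\E\int_0^By(t-s)\,ds=\E B\cdot(f*y)(t)$. Therefore $Z/m=1+f*y+O_\prec(e_n)$. Since $y$ and $f*y$ are $O_\prec(v_n)$,
\[
1-\frac{Zp}m=\frac{y-f*y+O_\prec(e_n)}{1+y}=y-f*y+O_\prec(e_n).\qedhere
\]
\end{proof}

Put $\kappa_i^n=\gamma_i\E B_i^2/(2n)$, so that $\kappa_i^n\to\kappa_i$.

\begin{proposition}[State-space collapse]\label{pr:SSC}
As processes in $t$,
\[
\sup_{0\le s\le1}|y(t+s)-y(t)|\prec e_n,\qquad W_i(t)=n\kappa_i^n\big(1+y_i(t)\big)+O_\prec(ne_n).
\]
\end{proposition}

\begin{proof}
We measure the distance from the past of $y$ to a constant $x\in\G$ by
\[
V(t,x)=\sum_i\frac{m_i}n\int_0^\infty(y_i(t-s)-x_i)^2\bar f_i(s)\,ds,\qquad V(t)=\min_{x\in\G}V(t,x).
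\]
The minimizer $x(t)$ is a weighted projection on $\G$ of the bounded vector $w(t)$ with coordinates
\[
w_i(t)=\int_0^\infty y_i(t-s)\bar f_i(s)\,ds\Big/\int_0^\infty\bar f_i(s)\,ds .
\]
So $x(t)$ is bounded. For a bounded function $\phi$, the map $t\mapsto\int_0^\infty\phi(t-s)\bar f_i(s)\,ds$ is Lipschitz, with derivative $\phi-f_i*\phi$ at continuity points of $\phi$. Expanding the square, we find that away from the jumps of $y$,
\[
\partial_tV(t,x)=2\langle y-x,\,y-f*y\rangle-\mathcal E,\qquad
\mathcal E(t)=\sum_i\frac{m_i}n\int_0^\infty(y_i(t-s)-y_i(t))^2f_i(s)\,ds .
\]
The function $V(\cdot)$ is Lipschitz, and $V(\cdot)-V(\cdot,x(t))$ attains its maximum at $t$. Hence $V'(t)=\partial_tV(t,x)|_{x=x(t)}$ for almost every $t$. By \eqref{eq:VI},
\begin{equation}\label{eq:Vprime}
V'(t)\le2\|y(t)-x(t)\|\,\|\omega(t)\|-\mathcal E(t).
\end{equation}

Let $V^\circ(t)=V(t,y(t))$. Since $y(t)\in\G$, we have $V\le V^\circ$. The triangle inequality then gives $\|y(t)-x(t)\|^2\le CV^\circ(t)$. As $f_i$ is nonincreasing, $\bar f_i(s)\le Lf_i(s)+\bar f_i(s+L)$, and the last term has a negligible integral. Hence $V^\circ\le L\mathcal E+n^{-2}$. Inserting these bounds in \eqref{eq:Vprime} yields
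\[
V'\le C\sqrt{V^\circ}\,\|\omega\|-\frac{V^\circ}L+n^{-2}\le-\frac V{2L}+CL\|\omega\|^2+n^{-2}.
\]
We integrate over $[t-L^2,t]$ and use $V\le C$. This gives
\[
V(t)\le Ce^{-L/2}+CL^2\sup_{[t-L^2,t]}\|\omega\|^2+2Ln^{-2},
\]
so $V\prec e_n^2$ by Lemma~\ref{le:VI}.

We now pass to pointwise bounds. The set $\{\bar f_i<1/n\}$ has mass $1/n$ under $f_i$. On its complement, $\int f_i^2/\bar f_i\le\log n/\E B_i$. By the Cauchy--Schwarz inequality,
\[
|(f*y)(t)-x(t)|\le C\sqrt{V(t)\log n}+C/n,\qquad |w(t)-x(t)|\le C\sqrt{V(t)} .
\]
Taking $x=x(t)$ in \eqref{eq:VI} gives $\|y(t)-x(t)\|\le\|(f*y)(t)-x(t)\|+\|\omega(t)\|$. It follows that $y-f*y\prec e_n$ and $y-w\prec e_n$. Also, $w_i'=(y_i-(f*y)_i)/\int\bar f_i\prec e_n$. The last two estimates prove the first claim.

By the first claim, w.o.p.\ $|S(t-s,t)-sp(t)|\le CL^3e_n$ for all $s\le L$. In \eqref{eq:fluidW} we may therefore replace $S(t-s,t)$ by $sp(t)$, with error $O_\prec(ne_n)$. Now
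\[
\int_0^\infty\E[(B-sp)^+;D>s]\,ds=\frac{\E B^2-\E((B-pD)^+)^2}{2p}.
\]
Since $B\le D$, we have $(B-pD)^+\le yD$. So the second expectation is $O_\prec(v_n^2)$, which proves the second claim.
\end{proof}

\subsubsection{The energy balance}

From now on, $\delta_n$ denotes a deterministic sequence tending to zero, which may change from line to line. We first treat the undelivered energy and then the input.

\begin{lemma}\label{le:loss}
For each lot, w.o.p.,
\begin{align*}
\Big|r_n\sum_{k=1}^{A(1)}\xi_k-hY^n(0)^{1+\alpha}\Big|&\le\delta_n\big(1+Y^n(0)^{1+\alpha}\big),\\
\Big|\frac1{\gamma r_n^\alpha}\sum_{k=1}^{A(1)}\ind{\xi_k>0}-gY^n(0)^\alpha\Big|&\le\delta_n\big(1+Y^n(0)^\alpha\big).
\end{align*}
In particular, $\sum_{k=1}^{A(1)}\xi_k\prec\sqrt n$.
\end{lemma}

\begin{proof}
Fix a small $\epsilon$. Let $l_\pm=\lfloor\gamma\pm n^{3/4}\rfloor$ and $y_\pm=y(0)\pm r_n/\log n$. By Lemma~\ref{le:parking}, $l_-\le A(1)\le l_+$ w.o.p. We have $\xi_k=D_k(u_k-\zeta_k)^+$, where $\zeta_k=1-B_k/D_k$ and $u_k$ is the average of $1-p$ over $[s_k,s_k+D_k]$. Since $|1-p-y|\le y^2$, it follows from (P1), Lemma~\ref{le:rough} and Proposition~\ref{pr:SSC} that w.o.p.\ $y_-\le u_k\le y_+$ for $1\le k\le A(1)$. Hence, w.o.p.,
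\[
\sum_{k=1}^{l_-}D_k(y_--\zeta_k)^+\ind{D_k\le L}\le\sum_{k=1}^{A(1)}\xi_k\le\sum_{k=1}^{l_+}D_k(y_+-\zeta_k)^+\ind{D_k\le L}.
\]

Condition on the history up to time $0$, on the event $y(0)\le Lv_n$. By (P2), each outer sum has i.i.d.\ terms in $[0,L]$. Its mean $\mu_\pm$ equals $l_\pm H(y_\pm)$ up to a negligible term. By Bernstein's inequality, the sum deviates from $\mu_\pm$ by more than $\mu_\pm/\log n+L^2$ with probability at most $2e^{-L/(3\log n)}$. On this event $y_+\to0$ uniformly. Since $nr_n^{2+\alpha}=1$, (A2) gives
\[
r_n\mu_\pm=(h+o(1))\big((Y^n(0)\pm1/\log n)^+\big)^{1+\alpha}+o(1),
\]
with deterministic bounds on the $o(1)$ terms. As $r_nL^2\to0$, the first estimate follows.

The second estimate is proved in the same way, with the summands $\ind{\zeta_k<y_\pm}$ and the means $l_\pm F(y_\pm)$. Here we use $L^2/(\gamma r_n^\alpha)=O(L^2r_n^2)\to0$. The last claim follows from the first estimate and Lemma~\ref{le:rough}, because $r_n^{-1}(v_n/r_n)^{1+\alpha}=\sqrt n$ and $r_n^{-1}\le\sqrt n$.
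\end{proof}

\begin{lemma}\label{le:input}
Fix $T>0$. There are processes $N^n\dto N$ on $[0,T]$ such that $\sup_n\E\sup_{t\le T}|N^n(t)|^k<\infty$ for every $k$, and such that for each lot $i$, w.o.p.,
\[
\sup_{t\le T}\Big|\frac1{nr_n}\Big(\sum_{k=1}^{A(T_nt)}B_k-aT_nt\Big)-N_i^n(t)\Big|\le\delta_n .
\]
\end{lemma}

\begin{proof}
Note that $(nr_n)^2=nT_n$. If $\rho<1$, let $nr_nN_i^n(t)$ be the total requirement of all EVs arriving in $(0,T_nt]$, admitted or not, minus its mean. The approximation follows from Lemma~\ref{le:parking}. This compensated compound Poisson process converges to a Brownian motion with variance $\bar\lambda\E B^2=2\kappa$. Its moments are bounded by the inequalities of Doob and Rosenthal.

If $\rho>1$, we use $\sum_{k=1}^{A(t)}D_k=R(t)-R(0)+\int_0^tQ(s)\,ds$ and $a=\theta q$ to write
\[
\sum_{k=1}^{A(t)}B_k-at=\sum_{k=1}^{A(t)}(B_k-\theta D_k)+\theta\big(R(t)-R(0)\big)+\theta\int_0^t(Q(s)-q)\,ds .
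\]
By Lemma~\ref{le:parking}, the last two terms are $O_\prec(\sqrt n+T_n)$ on $[0,T_nT]$. After division by $nr_n$, this bound is a negative power of $n$. Let $nr_nN_i^n(t)$ be the sum of $B_k-\theta D_k$ over $1\le k\le A(T_nt)\wedge2\gamma T_nT$. The terms are i.i.d.\ with mean zero, and $\sup_{t\le T}|A(T_nt)/(\gamma T_n)-t|\prec n^{-1/2}$ by Lemma~\ref{le:parking}. So the truncation has no effect w.o.p. Donsker's theorem and the random time change theorem give convergence to a Brownian motion with variance $\bar\gamma\E(B-\theta D)^2=2\kappa\tau$. The moment bounds follow as before, from the maximum of the first $2\gamma T_nT$ partial sums.

Each $N_i^n$ depends only on the input of lot $i$. The coordinates are therefore independent, and they converge jointly.
\end{proof}

\begin{proposition}\label{pr:perturbed}
Fix $T>0$. Let $\Lambda_j^n(t)=(nr_n)^{-1}\int_0^{T_nt}I_j(s)\,ds$, so that $\int\nabla_jY^n\,d\Lambda_j^n=0$. There are processes $\ell_i^n\ge0$ such that the absolutely continuous process $X^n$ defined by
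\begin{equation}\label{eq:X}
\kappa_i^nX_i^n(t)=\kappa_i^nY_i^n(0)-\int_0^t\big(\beta_i^n+\ell_i^n(s)\big)ds+\nabla_i^*\Lambda^n(t)
\end{equation}
satisfies, w.o.p.\ on $[0,T]$ and for all $i$,
\begin{equation}\label{eq:close}
\big|X_i^n+N_i^n/\kappa_i^n-Y_i^n\big|\le\delta_n,\qquad
\big|\ell_i^n-h_i(Y_i^n)^{1+\alpha}\big|\le\delta_n\big(1+(Y_i^n)^{1+\alpha}\big).
\end{equation}
\end{proposition}

\begin{proof}
For an integer $l$ and $l\le T_nt<l+1$, let $\ell_i^n(t)=r_n\sum_{k:\,l<s_k\le l+1}\xi_k$. The second bound in \eqref{eq:close} follows from Lemma~\ref{le:loss}, stationarity and Proposition~\ref{pr:SSC}.

For the first bound, consider \eqref{eq:balance} at time $T_nt$. Its last sum differs from $\sum_{k=1}^{A(T_nt)}\xi_k$ only through EVs that are present at time $0$ or at time $T_nt$. By (P1), these were admitted in two intervals of length $L$. So the difference is $O_\prec(\sqrt n)$ by Lemma~\ref{le:loss}, uniformly in $t\le T$. By the same lemma, and since $T_n/r_n=nr_n$,
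\[
\sum_{k=1}^{A(T_nt)}\xi_k=nr_n\int_0^t\ell_i^n(s)\,ds+O_\prec(\sqrt n).
\]
Next, $Z_ip_i=a_i+\beta_i^n/r_n-\nabla_i^*I$. By Proposition~\ref{pr:SSC},
\[
W_i(T_nt)-W_i(0)=nr_n\kappa_i^n\big(Y_i^n(t)-Y_i^n(0)\big)+O_\prec(ne_n).
\]
Substitute these relations in \eqref{eq:balance}, divide by $nr_n$, and apply Lemma~\ref{le:input}. The remaining error is $O_\prec(e_n/r_n)$, which proves the claim.
\end{proof}

\subsubsection{Moment bounds and convergence}

\begin{lemma}\label{le:moments}
For every $k$, the moments $\E|Y^n(0)|^k$ are bounded in $n$. For every $T$, the sequence $\sup_{0\le t\le T}|Y^n(t)|$ is tight.
\end{lemma}

\begin{proof}
Fix $T\ge1$ and a sample path on which \eqref{eq:close} holds. Put $\Xi=1+\sup_{t\le T}|N^n(t)|$. There is a constant $C_1$ such that $|\nabla_jX^n-\nabla_jY^n|\le C_1\Xi$ on $[0,T]$. Let $d_i$ be the number of nodes on the path from the root to $i$, so that $\nabla_jd=1$ for all $j$. Set $\tilde X=X^n-C_1\Xi\,d$. Then $|\tilde X-Y^n|\le C\Xi$. Moreover $\nabla_j\tilde X\le\nabla_jY^n$, so $\nabla_j\tilde X\,d\Lambda_j^n\le0$.

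Let $\mathcal L=\frac12\sum_i\kappa_i^n\tilde X_i^2$. By \eqref{eq:X}, \eqref{eq:parts}, \eqref{eq:close} and Young's inequality, almost everywhere
\[
\mathcal L'\le-\sum_i\tilde X_i(\beta_i^n+\ell_i^n)\le-c|Y^n|^{2+\alpha}+C\Xi^{2+\alpha}\le-c\mathcal L^{1+\alpha/2}+C\Xi^{2+\alpha}.
\]
Hence $(\mathcal L^{-\alpha/2})'\ge c$ whenever $\mathcal L\ge C\Xi^2$. It follows that $\mathcal L(t)\le C\Xi^2\vee Ct^{-2/\alpha}$, whatever the value of $\mathcal L(0)$. Thus $\sup_{1\le t\le T}|Y^n(t)|\le C\Xi$ w.o.p. On the exceptional event we still have $|Y^n|\le C/r_n$. Both claims now follow from Lemma~\ref{le:input} and stationarity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $t_0,t_1>0$ and let $T=t_0+t_1$. By Skorokhod's representation theorem, we may assume that $N^n\to N$ uniformly on $[0,T]$, almost surely. We extend the probability space so that it carries the $n$th system, with its conditional distribution given $N^n$. Let $(Y,\Lambda)$ be the stationary solution of \eqref{eq:SDE} driven by $N$. Define
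\[
\Theta_i=\frac{\kappa_i^n}{\kappa_i}X_i^n-\Big(Y_i-\frac{N_i}{\kappa_i}\Big).
\]
This process is continuous and of bounded variation. By \eqref{eq:SDE}, \eqref{eq:X} and \eqref{eq:parts},
\begin{equation}\label{eq:compare}
\tfrac12\,d|\Theta|_\kappa^2=-\sum_i\Theta_i\big(\beta_i^n-\beta_i+\ell_i^n-h_iY_i^{1+\alpha}\big)dt+\sum_j\nabla_j\Theta\,d(\Lambda_j^n-\Lambda_j).
\end{equation}

By \eqref{eq:close} and Lemma~\ref{le:moments}, both $\Theta-(Y^n-Y)$ and $\ell_i^n-h_i(Y_i^n)^{1+\alpha}$ tend to zero uniformly on $[0,T]$, in probability. Summing \eqref{eq:X} over $i\in\T_j$ shows that $\Lambda_j^n(T)$ is tight. In the integrated form of \eqref{eq:compare}, we may therefore replace $\Theta$ by $Y^n-Y$, $\beta^n$ by $\beta$, and $\ell_i^n$ by $h_i(Y_i^n)^{1+\alpha}$. The total error is bounded by a random variable $\chi_n$ that tends to zero in probability. After this replacement, the last term becomes
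\[
-\sum_j\nabla_jY^n\,d\Lambda_j-\sum_j\nabla_jY\,d\Lambda_j^n\le0 .
\]
By \eqref{eq:mono}, the function $\phi_n=|Y^n-Y|_\kappa^2$ thus satisfies
\[
\phi_n(t)+c\int_s^t\phi_n(u)^{1+\alpha/2}\,du\le\phi_n(s)+\chi_n,\qquad0\le s\le t\le T,
\]
where $c$ does not depend on $T$. We first use this on $[0,t_0]$ to bound $\inf_{s\le t_0}\phi_n(s)$, and then on $[s,t]$. The result is
\[
\sup_{t_0\le t\le t_0+t_1}\phi_n(t)\le\Big(\frac{\phi_n(0)+\chi_n}{ct_0}\Big)^{2/(2+\alpha)}+\chi_n .
\]
By Lemma~\ref{le:moments}, $\phi_n(0)$ is tight, uniformly in $t_0$. Both $Y^n$ and $Y$ are stationary, so their distributions on $[t_0,t_0+t_1]$ are shifts of those on $[0,t_1]$. Letting $n\to\infty$ and then $t_0\to\infty$ proves that $Y^n(\cdot)\dto Y(\cdot)$. The moments converge by Lemma~\ref{le:moments}.

To obtain \eqref{eq:Ps} and \eqref{eq:U}, take expectations in Lemma~\ref{le:loss} and use \eqref{eq:perf}. The exceptional event does not contribute, by the Cauchy--Schwarz inequality, because all variables involved have second moments bounded by a power of $n$. Finally, $Y_i$ has positive quadratic variation. So $Y_i(\infty)$ is not almost surely zero, and the limits are positive.
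\end{proof}

\subsection{Proofs for Section~\ref{sec:explicit}}

\begin{proof}[Proof of Corollary~\ref{co:single}]
By \eqref{eq:Gibbs}, the variable $(h/\tau)^{1/3}Y(\infty)$ has density $e^{-bt-t^3/3}/(\pi\Hi(-b))$ on $(0,\infty)$. Its first two moments are $\Hi'(-b)/\Hi(-b)$ and $\Hi''(-b)/\Hi(-b)=1/(\pi\Hi(-b))-b$. Insert these in \eqref{eq:Ps} and \eqref{eq:U}. For the last claim, note that $Z>M$ if and only if $y>0$, and that $Y(\infty)$ has no atom at zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:identical}]
The $\tau_i$ are equal. By \eqref{eq:Gibbs}, $Y(\infty)$ is distributed as $(X_1,\dots,X_J)$ conditioned to lie in $\G$. This event depends only on the ranks of the $X_i$, which are independent of the order statistics. Hence $\sum_iY_i(\infty)^\alpha$ is distributed as $\sum_iX_i^\alpha$, and \eqref{eq:Ps} gives the limit. For a line, the event is $\{X_1\le\dots\le X_J\}$.
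\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:cost}]
Let $x_j=M_j-\sum_{i\in\T_j}a_i^n$. Taking expectations in \eqref{eq:balance} gives $U_i^n=a_i^n-\E[Z_ip_i]$. The capacity constraints then imply $\sum_iU_i^n\ge\max_jx_j^-$. Therefore, for every $M$,
\[
\Psi^n(M)\ge\sum_jc_jx_j^++\Big(c_0-\sum_{j=1}^Jc_j\Big)\max_jx_j^-\ge c|x| .
\]
Regard $r_n\Psi^n$ as a function of $\beta^n=r_n\nabla^*x$. It is at least $c|\beta^n|$. By \eqref{eq:U}, it converges to $\Psi(\beta)$ whenever $\beta^n\to\beta$. Hence $\Psi$ is continuous, the convergence is uniform on compact sets, and $\Psi(\beta)\ge c|\beta|$. It follows that the infima converge to $\min\Psi$, that asymptotic minimizers are bounded, and that their limit points minimize $\Psi$. The minimum is positive because $\Psi(0)>0$ by Theorem~\ref{th:main}.
\end{proof}

\section{Concluding remarks}

Under (A1)--(A3), the charging layer has a critical regime of its own, in which the margin is of smaller order than $\sqrt n$. In this regime, the distribution of $(B,D)$ and the parking layer affect the limiting performance only through the loads, the exponent $\alpha$, and the constants $g_i$, $h_i$ and $\tau_i$.

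Several cases are not covered. We have excluded critically loaded parking lots, for which one needs a version of Lemma~\ref{le:input}. We have also excluded laxities that are bounded away from zero. When the $\tau_i$ differ, Theorem~\ref{th:main} holds but we have no formula for the stationary density. The proof uses the nested form of the line constraints through \eqref{eq:compl} and \eqref{eq:max}, and does not apply as it stands to the voltage constraints of \cite{AVZ2,AVZ3}. Last, the stationary distribution of the Halfin--Whitt limit in \cite{AVZ} concerns infeasible requests, and our results do not determine it.

\begin{thebibliography}{99}\footnotesize

\bibitem{ASZ} L.~Ambrosio, G.~Savar\'e, and L.~Zambotti. Existence and stability for Fokker--Planck equations with log-concave reference measure. \emph{Probab. Theory Related Fields}, 145:517--564, 2009.

\bibitem{ARK} O.~Ardakanian, C.~Rosenberg, and S.~Keshav. Distributed control of electric vehicle charging. In \emph{Proc. ACM e-Energy}, 2013.

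\bibitem{AVZ} A.~Aveklouris, M.~Vlasiou, and B.~Zwart. Bounds and limit theorems for a layered queueing model in electric vehicle charging. \emph{Queueing Systems}, 93:83--137, 2019. arXiv:1810.05473.

\bibitem{AVZ2} A.~Aveklouris, M.~Vlasiou, and B.~Zwart. A stochastic resource-sharing network for electric vehicle charging. \emph{IEEE Trans. Control Netw. Syst.}, 6(3), 2019. arXiv:1711.05561.

\bibitem{AVZ3} A.~Aveklouris, M.~Vlasiou, and B.~Zwart. A fluid model of an electric vehicle charging network. \emph{Stochastic Systems}, 12(2), 2022. arXiv:2004.05637.

\bibitem{Bramson} M.~Bramson. State space collapse with application to heavy traffic limits for multiclass queueing networks. \emph{Queueing Systems}, 30, 1998.

\bibitem{EKY} L.~Erd\H{o}s, A.~Knowles, and H.-T. Yau. Averaging fluctuations in resolvents of random band matrices. \emph{Ann. Henri Poincar\'e}, 14:1837--1926, 2013.

\bibitem{GPF} D.~Goldsztajn, F.~Paganini, and A.~Ferragut. Measure-valued fluid limits for partial service queues with correlated patience and service times. arXiv:2608.23756, 2026.

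\bibitem{Gromoll} H.~C. Gromoll. Diffusion approximation for a processor sharing queue in heavy traffic. \emph{Ann. Appl. Probab.}, 14(2):555--611, 2004.

\bibitem{GK} H.~C. Gromoll and {\L}.~Kruk. Heavy traffic limit for a processor sharing queue with soft deadlines. \emph{Ann. Appl. Probab.}, 17(3):1049--1101, 2007.

\bibitem{GRZ} H.~C. Gromoll, P.~Robert, and B.~Zwart. Fluid limits for processor-sharing queues with impatience. \emph{Math. Oper. Res.}, 33(2):375--402, 2008.

\bibitem{HW} S.~Halfin and W.~Whitt. Heavy-traffic limits for queues with many exponential servers. \emph{Oper. Res.}, 29(3):567--588, 1981.

\bibitem{HG} J.~Huang and I.~Gurvich. Beyond heavy-traffic regimes: universal bounds and controls for the single-server queue. \emph{Oper. Res.}, 66(4):1168--1188, 2018.

\bibitem{KKLW} W.~N. Kang, F.~P. Kelly, N.~H. Lee, and R.~J. Williams. State space collapse and diffusion approximation for a network operating under a fair bandwidth sharing policy. \emph{Ann. Appl. Probab.}, 19(5):1719--1780, 2009.

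\bibitem{Loeser} E.~Loeser. Fluid and diffusion approximation of a multiclass proportional processor sharing queue with reneging and general distributions. arXiv:2609.06616, 2026.

\bibitem{Menaldi} J.-L. Menaldi. Stochastic variational inequality for reflected diffusion. \emph{Indiana Univ. Math. J.}, 32(5):733--744, 1983.

\bibitem{PTFA} F.~Paganini, A.~Tang, A.~Ferragut, and L.~L.~H. Andrew. Network stability under alpha fair bandwidth allocation with general file size distribution. \emph{IEEE Trans. Autom. Control}, 57(3):579--591, 2012.

\bibitem{PY} O.~Perry and L.~Yu. Infinite-delay SFDE limit of many-server queues with positively dependent service and patience times. arXiv:2612.35326, 2026.

\bibitem{RW} J.~E. Reed and A.~R. Ward. Approximating the $GI/GI/1+GI$ queue with a nonlinear drift diffusion: hazard rate scaling in heavy traffic. \emph{Math. Oper. Res.}, 33(3):606--644, 2008.

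\bibitem{RRZ} M.~Remerova, J.~Reed, and B.~Zwart. Fluid limits for bandwidth-sharing networks with rate constraints. \emph{Math. Oper. Res.}, 39(3):746--774, 2014.

\bibitem{Sev} B.~A. Sevast'yanov. An ergodic theorem for Markov processes and its application to telephone systems with refusals. \emph{Theory Probab. Appl.}, 2(1):104--112, 1957.

\bibitem{Takacs} L.~Tak\'acs. On Erlang's formula. \emph{Ann. Math. Statist.}, 40(1):71--78, 1969.

\bibitem{Tanaka} H.~Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. \emph{Hiroshima Math. J.}, 9(1):163--177, 1979.

\bibitem{VZZ} M.~Vlasiou, J.~Zhang, and B.~Zwart. Insensitivity of proportional fairness in critically loaded bandwidth sharing networks. arXiv:1411.4841, 2014.

\bibitem{YP} L.~Yu and O.~Perry. Many-server heavy-traffic limits for queueing systems with perfectly correlated service and patience times. \emph{Math. Oper. Res.}, 48(2), 2023. arXiv:2008.12890.

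\bibitem{ZM} S.~Zeltyn and A.~Mandelbaum. Call centers with impatient customers: many-server asymptotics of the $M/M/n+G$ queue. \emph{Queueing Systems}, 51:361--402, 2005.

\end{thebibliography}
\end{document}
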